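# Approximating the Maximum Lifetime of In-Network Aggregation in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the lifetime of a sensor network in which every sensor is a data source and every relay merges its incoming packets into one packet. Maximizing the lifetime is then a fractional packing problem over spanning arborescences. We solve it under arbitrary nonnegative linear resource constraints, which cover transmission, reception and overhearing costs. Let $N$ be the number of links plus the number of nonzero constraint coefficients. For any fixed $\epsilon>0$, and more generally for $\epsilon=N^{-o(1)}$, a randomized algorithm computes a $(1-\epsilon)$-approximation to the optimal lifetime, with link rates that attain it, in time $N^{1+o(1)}$. With $K$ sensors and $q$ constraints, an explicit schedule of trees takes $\tilde O((K+q)^2/\epsilon^2)$ additional time. In the standard radio model with $m$ links and fixed $\epsilon$, the previous bound $\tilde O(Km)$ becomes $m^{1+o(1)}$ for the lifetime and $m^{1+o(1)}+\tilde O(K^2)$ for the schedule. The results also hold with multiple base stations.

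**Keywords:** sensor network, data aggregation, arborescence packing, linear programming

## 1. Introduction

A sensor network is often deployed to report one statistic of its readings, such as a sum or a maximum. A relay can then merge everything it receives into a single packet, so a round of reporting costs one transmission per sensor along a tree. A fixed tree drains some batteries early, and the network must rotate among many trees. The basic planning problem is to find how long the network can last and which trees it should use.

Xue, Cui and Nahrstedt [22] asked how the many-to-one form of sensor traffic can speed up this computation. For relays that forward data without compressing it, they ran the Garg–Könemann method [14] on whole trees instead of paths. With $K$ sensors and $m$ links, this takes $\tilde O(Km/\epsilon^2)$ time. One of their benchmarks, listed at $O(K^{15}\log K)$, is the algorithm of Kalpakis, Dasgupta and Namjoshi [15] for relays that do merge packets. Stanford and Tongngam [19] applied the tree-by-tree method to the merging model, where it again gives $\tilde O(Km/\epsilon^2)$. We know of no better published bound for that model. Two questions remain.

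- A near-optimal schedule may need $\Omega(K)$ trees. Can the lifetime be found without examining the network once per tree?
- Can the same speed be kept when a transmission draws on many resources, or when there are several base stations?

We answer both questions for the merging model, with every sensor a source. We never enumerate trees while computing the lifetime. We work with link rates, which must put one unit across every directed cut, and repair deficient cuts in order of size.

The main structural result says that once the small cuts are repaired, every deficient cut of the next size lies inside a region that we call a *basin*. The basins do not depend on the resource constraints, and a random sample of them has little overlap. One single-commodity flow problem can therefore test whether a cheap repair exists. A short recursion turns this test into a construction.

The contributions are as follows. Let $N$ be the input size and $q$ the number of constraints. First, we approximate fractional arborescence packing under any explicitly given packing constraints in randomized time $N^{1+o(1)}$, provided $\epsilon=N^{-o(1)}$ (Theorem 1). The recent almost-linear algorithms for directed cuts and arborescences [1,11,16,18] handle a separate capacity on each link, which does not express a battery shared by several links. Second, we thin the solution to $O((K+q)\log N)$ links and extract an explicit schedule (Theorem 2). For fully connected networks in the standard radio model and fixed $\epsilon$, the total time falls from $\tilde O(K^3)$ to $K^{2+o(1)}$, which is almost linear in the input size.

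Section 2 gives the model. Section 3 presents the algorithm and its analysis. Section 4 constructs the schedule, and Section 5 treats multiple sinks. Section 6 discusses related work, and Section 7 concludes.

## 2. Model and problem formulation

### 2.1. Network model

The network is a directed graph with a set $V$ of $K$ sensors, a base station $d$, and $m$ links. Parallel links are allowed. No link leaves $d$, and every sensor can reach $d$. An *aggregation tree* $F$ contains one link out of each sensor and connects every sensor to $d$. In a round that uses $F$, each link of $F$ carries one packet.

There are $q$ resources. One packet on link $e$ consumes a fraction $A_{ie}\ge 0$ of resource $i$. The matrix $A$ has no zero row and is given by its nonzero entries. We let $N$ be any upper bound on $m$ plus the number of these entries.

In the *standard radio model* the resources are the batteries $E_v$. A link $e=(u,v)$ has $A_{ue}=c^t(u,v)/E_u$ and, if $v\neq d$, $A_{ve}=c^r/E_v$. Here $c^t$ and $c^r$ are the costs of sending and receiving a packet. Thus $q=K$ and $N=O(m)$. Overhearing adds an entry for each further sensor that hears $e$.

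For $S\subseteq V$, let $\partial S$ be the set of links leaving $S$. Let $\deg(v)\ge 1$ be the number of links leaving $v$, and let $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$.

### 2.2. Problem formulation: Packing aggregation trees

A *schedule* gives each tree a real duration $\alpha_F\ge0$. The optimal lifetime, which we assume is finite, is

$$T^*=\max\Big\{\sum_F\alpha_F:\ \sum_F\alpha_F A\mathbf 1_F\le 1\Big\}.$$

An inequality between a vector and a number applies to every entry. Define

$$\mathcal Q=\{x\ge0:\ x(\partial S)\ge1\text{ for all nonempty }S\subseteq V\},\qquad \lambda^*=\min_{x\in\mathcal Q}\|Ax\|_\infty .$$

By Edmonds' theorem [8], $\mathcal Q$ consists of the vectors that dominate a convex combination of trees. Hence $T^*=1/\lambda^*$, and *link rates* $x\in\mathcal Q$ support the lifetime $1/\|Ax\|_\infty$.

We assume $0<\epsilon\le1/10$, take $N$ larger than a suitable constant, and count arithmetic operations at unit cost. "With high probability" (whp) means with probability at least $1-N^{-k}$, for any prescribed constant $k$. A positive number is *polynomially bounded* if it lies in $[N^{-O(1)},N^{O(1)}]$. We use three known tools.

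**Fact 1** (minimum-cost flow [6,20]). On a network with $n\le N^{O(1)}$ arcs and integer data of magnitude $N^{O(1)}$, a minimum-cost maximum flow can be computed deterministically in time $nN^{o(1)}$.

**Fact 2** (Hedge [12]). In each of $n$ rounds, a player picks a distribution on $k$ experts and then sees a gain vector in $[0,1]^k$. A deterministic rule, using $O(k)$ time per round, has total gain at least that of the best expert minus $O(\sqrt{n\log k})$.

**Fact 3** (fully dynamic minimum-ratio cycles [5], with flow values tracked as in [5,6]). There are $\kappa=N^{-o(1)}$ and a deterministic data structure with the following behavior. It stores a digraph with $n\le N^{O(1)}$ arcs. Each arc has a gradient $g_a$, a length $L_a$ and a value $f_a$. The lengths and two parameters $\vartheta,\eta$ are polynomially bounded, and $|g_a|,|f_a|\le N^{O(1)}$. Write $\|Lh\|_1=\sum_aL_a|h_a|$.

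- A *reset* of arc $a$ reads $f_a$ and replaces $g_a$ and $L_a$.
- A *step* either certifies that $g^\top h\ge-\vartheta\|Lh\|_1$ for every signed circulation $h$, or adds to $f$ a circulation $h$ with $\|Lh\|_1\le\eta$ and $g^\top h\le-\kappa\vartheta\eta$. It then reports a set of arcs that includes every arc whose value has moved by more than $\eta/L_a$ since its last reset.

If reported arcs are reset at once, $k$ steps cause $kN^{o(1)}$ reports. Initialization, $k$ steps and $k'$ resets take time $(n+k+k')N^{o(1)}$.

## 3. Basin-based algorithm

The algorithm has an integer parameter $D\ge1$. Call a quantity *moderate* if it is at most

$$N^{O(1/D)+o(1)}\,(\epsilon^{-1}\log N)^{O(D^2)}.$$

A product of a constant number of moderate quantities is moderate. Until the proof of Theorem 1, we assume that the nonzero entries of $A$ are polynomially bounded and that

$$(\epsilon^{-1}\log N)^{D^2}\le N. \tag{1}$$

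Moderate quantities are then $N^{O(1)}$. Table 1 fixes the other parameters.

*Table 1. Notation in Section 3.*

| Symbol | Value | Role |
|---|---|---|
| $I$ | $\lceil\log_2m\rceil+1$ | number of stages |
| $\delta$ | largest power of two at most $\epsilon/(3I)$ | slack in a stage |
| $R$ | least power of two at least $N^{1/D}$ | ratio between levels |
| $c$ | $c_0\delta^{-1}\ln N$, with $c_0$ a large constant | sampling factor |
| $C$ | $(4c/\delta)(2c)^D$ | overlap of basins |
| $\xi$ | $\delta/(12D+4)$ | accuracy of a test |
| $\theta_j$ | $R^{-j}\epsilon/(2CI)$ | cost thresholds |

### 3.1. Problem reformulation: Weak sets and basins

For link capacities $X\ge0$ and a rate $\mu>0$, let $G(X,\mu)$ be the network in which each sensor $v$ also has a *leak arc* to $d$ of capacity $\mu\deg(v)$. For $\tau\le1$, a *$\tau$-flow from $t$* is a flow from $t$ to $d$ of largest value subject to the value being at most $\tau$. Whenever we compute such flows, all data will be at most $N^{O(1)}$ and multiples of one polynomially bounded power of two, so Fact 1 applies.

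The first lemma is a version of Quanrud's shrink-wrapping [18] that also returns the flows.

**Lemma 1.** For $W\subseteq V$, one can list a $\tau$-flow from every $t\in W$ in total time $(m+|W|(1+1/\mu))N^{o(1)}$.

*Proof:* For $P\subseteq V$, let $G_P$ consist of the links with tail in $P$ and all leak arcs. Say that $P$ *suffices* if every $t\in W$ has a $\tau$-flow that lies in $G_P$. The relevant part of $G_P$ has size $O(\mathrm{vol}(P)+|W|)$. Initially $P=V$ suffices.

Give each $t\in W$ a supply of at most $\tau$. In $G_P$, compute a joint maximum flow $h$ of least cost, where links cost one and leaks cost zero. Let $P'$ be the set of nodes of $P$ whose leak is saturated. Then $\mathrm{vol}(P')\le|W|/\mu$. By optimality, a node that sends flow on a link has a saturated leak, so $h$ lies in $G_{P'}$.

We claim that $P'$ suffices. If $h$ exhausts the supply of $t$, use the paths of $h$ that start at $t$. Otherwise let $Z$ be the set reachable from $t$ in the residual network. Then $d\notin Z$, all arcs leaving $Z$ are saturated, and no flow enters $Z$. In particular $Z\cap P\subseteq P'$. Take a $\tau$-flow from $t$ in $G_P$ and cut each of its paths after the first arc leaving $Z$. Continue along suitably scaled suffixes of the paths of $h$ through that arc. Each path of $h$ leaves $Z$ at most once, so the result is feasible, and it lies in $G_{P'}$.

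Now halve $W$ and recurse on both halves with $P'$. For a singleton, $h$ is the required flow. Below the top, each of the $O(\log N)$ levels has total size $O(|W|(1+1/\mu))$. □

Call $X$ *$(\nu,\tau)$-sound* if $X(\partial S)\ge\tau$ for every nonempty $S$ with $\mathrm{vol}(S)\le\nu$. Each stage of the algorithm doubles $\nu$ and lowers $\tau$ by $3\delta$.

Fix a $(\nu,\tau)$-sound vector $X$, with $1/2\le\nu<m$ and $1/2\le\tau\le1$. Put

$$\mu=\frac{\delta}{2\nu},\qquad \Gamma_Y(S)=Y(\partial S)+\mu\,\mathrm{vol}(S).$$

A nonempty set $S$ is *weak* if $\Gamma_X(S)<\tau-\delta$. Every weak set satisfies

$$\nu<\mathrm{vol}(S)<1/\mu. \tag{2}$$

We will assign to each sensor $t$ a *basin* $B_t\subseteq V$. We say that $t$ *anchors* $S$ if $t\in S\subseteq B_t$. A *sample* contains each sensor $t$ independently with probability $\min\{1,c\deg(t)/\nu\}$.

**Lemma 2.** In time $N$ times a moderate factor, one can construct an implicit family of basins for which the following hold whp.

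(a) Every weak set of volume at most $2\nu$ has an anchor.

(b) If a weak set has an anchor, then its anchors have total volume greater than $\nu$.

(c) For a fresh sample $W$, whp every sensor lies in at most $C$ of the basins $B_t$ with $t\in W$. These basins can be listed in time $O(Cm)$.

*Proof:* **Minimal cuts.** If $t$ lies in a weak set, let $U_t$ be the unique minimal minimizer of the submodular function $\Gamma_X$ among sets containing $t$. Otherwise let $U_t=\emptyset$. When $U_t\ne\emptyset$, every set $S$ satisfies

$$\Gamma_X(S\cap U_t)\le\Gamma_X(S)+\Gamma_X(U_t)-\Gamma_X(S\cup U_t)\le\Gamma_X(S). \tag{3}$$

Taking $S=U_u$ and using minimality gives

$$u\in U_t\ \Longrightarrow\ U_u\subseteq U_t. \tag{4}$$

We cannot afford to compute $U_v$ for all $v$. Instead we give each $v$ a short list of representatives.

**Lists.** Put $W_0=V$ and $\mu_i=\max\{R^{-i},1/\nu\}$ for $i=1,\dots,D$, so that $\mu_D=1/\nu$. Soundness and $\mu_i\ge1/\nu$ imply that every cut of $G(X,\mu_i)$ has capacity at least $\tau$.

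At level $i$, use Lemma 1 to find a flow of value $\tau$ in $G(X,\mu_i)$ from each $t\in W_{i-1}$. Let $\phi_t(u)\le\mu_i\deg(u)$ be the amount that leaks at $u$. Then draw independent uniform variables $\psi_{i,u}\in[0,1]$ and set

$$W_i=\{u:\psi_{i,u}<c\mu_i\deg(u)\},\qquad \mathrm{next}_i(t)=\{u:\psi_{i,u}<c\phi_t(u)\}\subseteq W_i .$$

By Chernoff bounds, whp $|W_i|\le2c\mu_im$ and $|\mathrm{next}_i(t)|\le2c$ throughout. Each level therefore takes time $cRmN^{o(1)}$. Let $\Lambda(v)\subseteq W_D$ be the set reached from $v$ by applying $\mathrm{next}_1,\dots,\mathrm{next}_D$ in turn. It has at most $(2c)^D$ elements.

Fix a weak set $S$ and a sensor $v\in S$. A flow of value $\tau$ from $t\in S$ leaks more than $\delta$ inside $S$, because $X(\partial S)<\tau-\delta$. Conditioned on the earlier levels, $\mathrm{next}_i(t)$ thus misses $S$ with probability at most $e^{-c\delta}$. Following one element of $S$ through the levels gives

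$$\Pr[\Lambda(v)\cap S=\emptyset]\le DN^{-c_0}. \tag{5}$$

**Basins.** Apply Lemma 1 to $W_D$ in $G(X,\mu)$. If the flow from $t$ has value below $\tau-\delta$, then $U_t$ is the set reachable from $t$ in its residual network. Otherwise $U_t=\emptyset$. By (2), all these sets are found in time $(c/\delta)mN^{o(1)}$. Define

$$H(v)=\bigcup_{t\in\Lambda(v)}U_t,\qquad B_u=\{v:u\in H(v)\}.$$

**Proof of (a).** Let $S$ be weak with $\mathrm{vol}(S)\le2\nu$. By (2), any two weak subsets of $S$ intersect. Suppose $S'\subseteq S$ is weak and $t\in S$. The set $S\cap U_t$ contains $t$ and is weak by (3), so it meets $S'$. Thus $S'\cap U_t$ is nonempty, and it is weak by (3). By induction,

$$S^\circ=S\cap\bigcap_{t\in S}U_t\neq\emptyset .$$

Consider the pairs $(v,u)$ for which some such set $S$ has $v\in S$ and $u\in S^\circ$. For each pair, fix one witness $S$ before any random choice is made. There are at most $K^2$ pairs, so by (5), whp every list $\Lambda(v)$ meets all the witnesses chosen for $v$. If $t$ lies in $\Lambda(v)$ and in the witness for $(v,u)$, then $u\in U_t\subseteq H(v)$. Hence $v\in B_u$ for every pair. It follows that, for all weak $S$ of volume at most $2\nu$ simultaneously, each $u\in S^\circ$ anchors $S$.

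**Proof of (b).** Let $u$ anchor a weak set $S$. For $v\in S$ we have $u\in H(v)$, and then $U_u\subseteq H(v)$ by (4). So every element of $S\cap U_u$ anchors $S$. This set is weak by (3), and its volume exceeds $\nu$ by (2).

**Proof of (c).** By (2), the expected size of $W\cap U_t$ is at most $c/(\mu\nu)=2c/\delta$. Whp all these sizes are at most $4c/\delta$, and then $|W\cap H(v)|\le C$. To list the basins, compute $W\cap U_t$ for each $t\in W_D$ and merge these sets along the lists. □

### 3.2. Subroutines

We need to solve single-commodity flow problems with packing constraints. The next lemma does so by applying the potential-reduction method of [5,6]. Consider a digraph with a *ground* node that every node can reach, and supplies $b\ge0$ at the other nodes. A *routing* is a nonnegative flow that carries these supplies to the ground.

**Lemma 3.** Let $M\ge0$ have one column per arc, no zero row or column, and $n$ nonzero entries. Suppose that $n$, these entries and the total supply are polynomially bounded. In time $nN^{o(1)}\xi^{-O(1)}$ one can find either

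(i) $f\ge0$ with $Mf\le1+\xi$ and $f(\partial Z)\ge b(Z)-\xi$ for every set $Z$ of non-ground nodes, or

(ii) row weights $w>0$ such that $w^\top Mf^*>\|w\|_1$ for every routing $f^*$.

*Proof:* Subdivide each arc into one arc per nonzero entry of its column. There are now $n$ arcs. Each arc $a$ occurs in just one row $i$, with coefficient $M_a$. Let $n_i$ be the number of arcs in row $i$.

Take $p=\lceil c_1\xi^{-1}\log N\rceil$ for a large constant $c_1$. Take a polynomially bounded $\zeta$ with $n\zeta\le\xi$ and $\zeta M\mathbf 1\le1/p$. Let $f$ be a routing along a tree, plus $\zeta\mathbf 1$. We will only add circulations to $f$ and keep it positive, so the cut condition in (i) always holds.

The computation runs in phases with a scale $\lambda$, initially $\max\{1,\|Mf\|_\infty\}$. Put $r=Mf/\lambda$ and

$$\Phi=\sum_in_i\Big(r_i+\frac{r_i^{p+1}}{p+1}\Big)+\sum_a\Big(\frac{\zeta}{f_a}-\ln f_a\Big).$$

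Its partial derivative at an arc $a$ of row $i$ is $w_iM_a/\lambda-\beta_a$, where $w_i=n_i(1+r_i^p)$ and $\beta_a=1/f_a+\zeta/f_a^2$.

**One phase.** Use Fact 3 with $\vartheta=1/p$, with $\eta$ a small constant times $\kappa/p^2$, and with

$$g_a=\bar w_iM_a/\lambda-\bar\beta_a,\qquad L_a=\bar w_iM_a/\lambda+\bar\beta_a .$$

The bars denote stored values, which are exact at the start of the phase. Every reset of an arc recomputes $\bar\beta_a$, and reported arcs are reset at once. After every $n_i$ reports in row $i$, recompute $\bar w_i$ and reset all arcs of that row. This costs $O(1)$ resets per report.

Since $L_a\ge\bar\beta_a$, at every point of a step $f_a$ is within a factor $1\pm2\eta$ of its value at the last reset. Also $L_a\ge n_iM_a/\lambda$, and each report accounts for a movement of at most $2\eta/L_a$. So $r_i$ stays within $4\eta$ of its value when $\bar w_i$ was computed. The derivative of $\ln(1+r^p)$ is at most $p$. Therefore the stored values are accurate within a factor $1\pm O(p\eta)$, and $|\partial_a\Phi-g_a|=O(p\eta)L_a$ along the step. Each step thus lowers $\Phi$ by at least $\kappa\eta/(2p)$.

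**End of a phase.** The phase ends when the data structure gives its certificate. For any routing $f^*$, apply the certificate to $h=f^*+\zeta\mathbf 1-f$. The term $\bar\beta_a(-h_a+|h_a|/p)$ is nonpositive if $h_a\ge0$. Otherwise $f_a>\zeta$ and $|h_a|\le f_a$, so the term is at most 8. Using $\lambda\ge1$, we obtain

$$(1-\tfrac1p)\,\bar w^\top r-8n\le(1+\tfrac1p)\big(\bar w^\top Mf^*+\tfrac1p\|\bar w\|_1\big).$$

If the left side exceeds $(1+1/p)^2\|\bar w\|_1$, return $\bar w$, which satisfies (ii). Otherwise

$$\sum_i\bar w_i\big[(1-\tfrac1p)r_i-(1+\tfrac1p)^2\big]\le8n .$$

Rows with $r_i\le1+5/p$ have $\bar w_i=O(n_i)$. For the other rows the bracket is at least $r_i/(2p)$. Hence $\sum_in_ir_i^{p+1}=O(pn)$. If $\lambda=1$, this gives $Mf\le1+\xi$ by the choice of $p$, and we return $f$. Otherwise replace $\lambda$ by $\max\{1,\lambda/(1+1/p)\}$, which raises $\Phi$ by $O(pn)$, and start a new phase.

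**Running time.** There are $O(p\log N)$ phases. The initial value of $\Phi$ and all its increases sum to $O(p^2n\log N)$. Moreover, $M_af_a/(2\lambda)-\ln f_a\ge-O(\log N)$. So $\Phi+O(n\log N)$ is at least half of the first sum in $\Phi$ plus $\sum_a\zeta/f_a$. This keeps all $f_a$, $w_i$ and $L_a$ polynomially bounded. It also bounds the number of steps by $O(np^5\kappa^{-2}\log N)$. □

Fix the basins of a stage and polynomially bounded link prices $\ell$. Call $y\ge0$ *$\sigma$-good* if $\Gamma_y(S)\ge\sigma$ for every set $S$ that has an anchor.

**Lemma 4.** Let $Y\ge X$ and $1/4\le\sigma\le\tau-\delta$. Let $\theta$, $s$ and the nonzero entries of $Y$ be polynomially bounded. There is a procedure $\mathbf{Test}(Y,\sigma,\theta,s)$, running in time $N$ times a moderate factor, that either rejects or accepts.

(a) On rejection it returns $\Delta$ with $0\le\Delta\le\ell$, such that $\Delta^\top(y-Y)\ge\theta$ for every $\sigma$-good $y$ with $A(y-Y)^+\le s$.

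(b) Whp it accepts only if there exists $z\ge0$ such that $\ell^\top z\le C\theta$, $Az\le Cs$, and $Y+z$ is $(\sigma-2\xi)$-good.

*Proof:* Draw a fresh sample $W$. For each $t\in W$ with $t\in B_t$, make a private copy of $B_t$ and place supply $\sigma$ at the copy of $t$. In that copy, all nodes outside $B_t$ are identified with a common ground. Each copied sensor keeps its leak arc. Each link $e$ with tail in $B_t$ gives two parallel arcs, called *old* and *new*. The old arc is omitted if $Y_e=0$.

For a flow $f$, let $z(f)_e$ be the total flow on the new copies of $e$. Let $Mf\le1$ express the following constraints, with zero rows discarded:

- each old copy of $e$ carries at most $Y_e$;
- each copy of the leak of $v$ carries at most $\mu\deg(v)$;
- $Az(f)\le Cs$;
- $\ell^\top z(f)\le C\theta$.

Each link is copied at most $C$ times, so $M$ has $O(CN)$ nonzero entries. Apply Lemma 3. Accept in case (i), or if no basin was copied. Reject in case (ii).

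**Rejection.** Let $w_{t,e}$ be the weight of the row of an old arc, and put $k_{t,e}=w_{t,e}/Y_e$. For an omitted arc put $w_{t,e}=0$ and $k_{t,e}=\infty$. Let $w_0$ be the weight of the last row, and put $\omega=w_0/(C\theta)$. Summing over the copies of $e$, define

$$\Delta_e=\frac1C\sum_t\min\{k_{t,e}/\omega,\ \ell_e\}\le\ell_e .$$

Let $y$ be as in (a). Every $S$ with $t\in S\subseteq B_t$ has an anchor. By the max-flow min-cut theorem, each copy can therefore route its supply within the link capacities $y$ and the leak capacities.

Split this flow between old and new arcs as follows. If $k_{t,e}\le\omega\ell_e$, put it all on the old arc. Otherwise put up to $Y_e$ on the old arc and the rest on the new arc. Call the resulting routing $f^*$. In both cases, the pair $(t,e)$ contributes at most

$$w_{t,e}+\min\{k_{t,e},\omega\ell_e\}(y_e-Y_e)$$

to $w^\top Mf^*$ through its old-arc row and the last row. The leak rows are satisfied. So are the rows coming from $A$, because $z(f^*)\le C(y-Y)^+$. Therefore

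$$\|w\|_1<w^\top Mf^*\le\|w\|_1-w_0+\omega C\,\Delta^\top(y-Y),$$

which proves (a).

**Acceptance.** Let $\mathcal P=\{z\ge0:\ell^\top z\le C\theta,\ Az\le Cs\}$. For each weak set $S$ with an anchor, let

$$\mathcal P_S=\{z\in\mathcal P:\Gamma_{Y+z}(S)\ge\sigma-2\xi\}.$$

Sets that are not weak satisfy this inequality automatically. If the test accepts, then $z(f)/(1+\xi)$ lies in $\mathcal P_S$ for every such $S$ with an anchor in $W$. This follows by applying Lemma 3(i) to the copy of $S$ in that anchor's basin.

Suppose the vector required in (b) does not exist. Then the convex sets $\mathcal P_S\subseteq\mathbb R^m$ have no common point. By Helly's theorem, at most $m+1$ of them already have none. Fix these sets before $W$ is drawn. By Lemma 2(b), all of them have an anchor in $W$, except with probability $(m+1)e^{-c}$. In that event the test cannot accept. □

Acceptance proves only that a cheap repair exists. The flow itself may buy links that help the sampled anchors and no other sensor. To construct a repair, we learn it from rejections.

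**Lemma 5.** Let $\theta$, $s$ and $\gamma<1$ be polynomially bounded. There is a deterministic procedure $\mathbf{Learner}(\theta,s,\gamma)$ that proposes vectors $z\ge0$ with

$$\ell^\top z\le\theta,\qquad Az\le O(s\gamma^{-1}\log N),$$

each in time $\tilde O(N)$. Each proposal may be answered by a vector $\Delta$ with $0\le\Delta\le\ell$. Suppose some fixed $z^*\ge0$ satisfies $\ell^\top z^*\le\theta$, $Az^*\le s$, and $\Delta^\top(z^*-z)\ge\gamma\theta$ for every proposal and its answer. Then there are $O(\gamma^{-2}\log N)$ answers.

*Proof:* Run Hedge with the links as experts. Given its distribution $\pi$, put $\tilde z_e=\theta\pi_e/\ell_e$.

Divide the nonzero entries of each row $i$ into $O(\log N)$ groups according to $\lfloor\log_2(\ell_e/A_{ie})\rfloor$. Scan all groups once. Whenever the links of a group that are not yet dropped have $\sum_e A_{ie}\tilde z_e>8s/\gamma$, drop those links. The proposal $z$ is zero on dropped links. On the others it is $\tilde z$, rounded down to a multiple of a fixed polynomially bounded power of two. Choose this unit so that rounding lowers $\ell^\top z$ by at most $\gamma\theta/4$. The bounds on $z$ follow.

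Consider a batch $J$ dropped from row $i$, with ratios $\ell_e/A_{ie}$ in $[\varrho,2\varrho)$. Then

$$\sum_{e\in J}\ell_ez^*_e\le2\varrho s\le\frac\gamma4\sum_{e\in J}\ell_e\tilde z_e .$$

The batches are disjoint, so $z^*$ has cost at most $\gamma\theta/4$ on the dropped links.

Give Hedge the gain $\Delta_e/\ell_e$ on surviving links and zero on dropped links. Its gain is at most $\Delta^\top z/\theta+\gamma/4$. The fixed weights $\ell_ez_e^*/\theta$ sum to at most one and gain at least $\Delta^\top z^*/\theta-\gamma/4$. After $n$ answers the regret is thus at least $n\gamma/2$, and Fact 2 gives the bound. □

### 3.3. Algorithm

The procedure **Connect** in Table 2 receives a probability distribution $w$ on the resources. It seeks link rates that nearly satisfy all cuts, are nearly optimal for the prices $w$, and overload no resource by more than a moderate factor.

*Table 2. Algorithm for given resource prices.*

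```
Connect(w)
 1  ℓ ← Aᵀw + (ε/m)·1
 2  start the main learner, Learner(1+ε, 1, θ_0/(1+ε))
 3  X ← next proposal of the main learner;  ν ← 1/2;  τ ← 1
 4  repeat I times
 5      build the basins for (X, ν, τ)
 6      if Test(X, τ−δ, θ_0, 1) rejects with Δ then
            answer the main learner with Δ and go to Line 3
 7      Y ← X
 8      for j = 1 to 3D do
 9          start a new Learner(C·θ_{j−1}, C^j, 1/(CR))
10          run Test(Y+z, τ−δ−2jξ, θ_j, C^j) on its successive proposals z,
            answering with the returned Δ, until a test accepts
11          Y ← Y + z
12      X ← Y;  ν ← 2ν;  τ ← τ − 3δ
13  return X
```

Line 6 asks whether the cuts of the next size can be repaired cheaply. If they cannot, the main learner improves its proposal and the stages start again. If they can, Lines 8–11 construct the repair. Each pass divides the bound on the remaining cost by $R$.

The procedure gives up if a learner exceeds its number of answers in Lemma 5. It also gives up if a random set exceeds its size bound in Lemma 2.

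### 3.4. Analysis

The numbers of tests and basin constructions are moderate, so **Connect** takes time $N$ times a moderate factor. By a union bound, whp all the probabilistic statements of Lemmas 2 and 4 hold during the run. The next two lemmas assume this event.

**Lemma 6.** Suppose $X$ is $(\nu,\tau)$-sound and Line 6 accepts. Then Lines 7–11 finish without giving up. They produce a $(2\nu,\tau-3\delta)$-sound vector $Y\ge X$ such that $\ell^\top(Y-X)\le\epsilon/I$ and $\|A(Y-X)\|_\infty$ is moderate.

*Proof:* Write $\sigma_j=\tau-\delta-2j\xi$. At the start of pass $j$, the latest test accepted the current $Y$ with parameters $\sigma_{j-1},\theta_{j-1},C^{j-1}$. Lemma 4(b) gives $z^*\ge0$ such that

$$\ell^\top z^*\le C\theta_{j-1},\qquad Az^*\le C^j,\qquad Y+z^*\text{ is }\sigma_j\text{-good}.$$

For every proposal $z$ we have $(z^*-z)^+\le z^*$. By Lemma 4(a), each rejection therefore gives

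$$\Delta^\top(z^*-z)\ge\theta_j=\frac1{CR}\cdot C\theta_{j-1}.$$

Lemma 5 shows that some proposal is accepted within the allowed number of answers.

The accepted proposals cost at most $\sum_jC\theta_{j-1}\le2C\theta_0=\epsilon/I$. Their total load on any resource is $O(DC^{3D+1}R\log N)$. This is moderate because $C=(\epsilon^{-1}\log N)^{O(D)}$.

After the last pass, some $z^*\ge0$ of cost at most $C\theta_{3D}\le\epsilon N^{-3}$ makes $Y+z^*$ good at level $\sigma_{3D+1}=\tau-3\delta/2$. Since $\ell\ge\epsilon/m$, we have $\|z^*\|_1\le N^{-2}$, which is at most $\delta/2$ by (1). Thus $Y$ itself is $(\tau-2\delta)$-good.

A nonempty set $S$ of volume at most $2\nu$ either is not weak or has an anchor, by Lemma 2(a). In both cases $\Gamma_Y(S)\ge\tau-2\delta$. As $\mu\,\mathrm{vol}(S)\le\delta$, we get $Y(\partial S)\ge\tau-3\delta$. □

**Lemma 7.** There is a moderate number $\rho$ such that any vector $X$ returned by **Connect** satisfies

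$$X/(1-\epsilon)\in\mathcal Q,\qquad w^\top AX\le1+2\epsilon,\qquad AX\le\rho .$$

If $\lambda^*\le1$, then **Connect** returns a vector.

*Proof:* Every vector is $(1/2,1)$-sound, since no nonempty set has volume below one. A proposal of the main learner has cost at most $1+\epsilon$ and moderate load. Apply Lemma 6 in each of the $I$ stages. At the end $\nu\ge m$ and $\tau\ge1-\epsilon$, which gives the three properties.

If $\lambda^*\le1$, choose $x^*\in\mathcal Q$ with $Ax^*\le1$ and $x^*\le1$. Then $\ell^\top x^*\le1+\epsilon$, and $x^*$ is $1$-good for every family of basins. Let $x$ be the current proposal of the main learner. We always have $X\ge x$, so a rejection in Line 6 gives

$$\Delta^\top(x^*-x)\ge\Delta^\top(x^*-X)\ge\theta_0 .$$

By Lemma 5, the main learner stays within its allowed number of answers. □

**Theorem 1.** Let $A\ge0$ be any resource matrix with finite optimal lifetime. For every $\epsilon\in(0,1/10]$ and integer $D\ge1$, a randomized algorithm finds whp a vector $x\in\mathcal Q$ with $\|Ax\|_\infty\le(1+\epsilon)\lambda^*$, in time

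$$N^{1+O(1/D)+o(1)}(\epsilon^{-1}\log N)^{O(D^2)}.$$

These rates support a lifetime of at least $(1-\epsilon)T^*$. If $\epsilon=N^{-o(1)}$, a suitable $D$ makes the time $N^{1+o(1)}$.

*Proof:* If (1) fails, then $q\le N$ is moderate. The Garg–Könemann algorithm, which takes $\tilde O(qN/\epsilon^2)$ time with minimum-cost arborescences [13,14], is then fast enough. So assume (1).

We first bound the entries of $A$. Put $a_e=\max_iA_{ie}$. Find the least threshold for which the links with $a_e$ at most that threshold contain a tree, and scale $A$ so that it equals one. Some cut then contains only links with $a_e\ge1$, so $1/m\le\lambda^*\le m$.

Delete the links with $a_e>m^2/\epsilon$. An optimal solution puts total rate at most $\epsilon$ on them. Raise each nonzero entry below $\epsilon/m^2$ to that value. This adds at most $\epsilon\lambda^*$ to any row when $x\le1$. The optimum grows by a factor $1+O(\epsilon)$, and solutions of the new instance remain valid for the old one.

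Now try each power $\lambda$ of $1+\epsilon$ in $[1/m,3m]$, with the matrix $A/\lambda$. Run Hedge on the resources for $O(\rho^2\epsilon^{-2}\log N)$ rounds. In each round, call **Connect** with the current distribution and use $AX/(\lambda\rho)$ as the gain vector. Discard $\lambda$ if a call gives up.

Otherwise, by Lemma 7 and Fact 2, the average $\bar X$ of the returned vectors satisfies $\bar X/(1-\epsilon)\in\mathcal Q$ and $A\bar X\le(1+3\epsilon)\lambda$. Whp no $\lambda$ that is at least the optimum is discarded. The best vector found is therefore within a factor $1+O(\epsilon)$ of optimal, and it remains to rescale $\epsilon$. The total number of calls is moderate.

For the last claim, take $D=\lceil(\log N/\log(\epsilon^{-1}\log N))^{1/3}\rceil$. □

## 4. Constructing the schedule

Decomposing $x$ into trees by the Garg–Könemann method is slow when its support is large. We first use Theorem 1 to shrink the support. The key is that a random half of the links can be made almost unnecessary.

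**Lemma 8.** Let $x\in\mathcal Q$ have support $P$ of size $n\ge c_2(K+q)\log N$, where $c_2$ is a large constant. Put $\lambda=\|Ax\|_\infty$, and let $J$ be a uniformly random subset of $P$. Whp some $x'\in\mathcal Q$ satisfies

$$Ax'\le\lambda,\qquad x'\le2x,\qquad \sum_{e\in J}x'_e/x_e\le n/1000. \tag{6}$$

*Proof:* Minimize the last sum subject to the other constraints, which $x$ satisfies. By duality there are multipliers $y,w\ge0$ for which the minimum equals

$$\min_{0\le x'\le2x}\Big[\sum_{e\in J}\frac{x'_e}{x_e}+\sum_Sy_S\big(1-x'(\partial S)\big)+w^\top(Ax'-\lambda\mathbf 1)\Big]. \tag{7}$$

We may take the support of $y$ to be laminar. Indeed, moving weight from two intersecting, incomparable sets to their union and intersection does not lower (7), and it raises $\sum_Sy_S|S|^2$. So it suffices to maximize this sum among optimal multipliers with the same $w$ and the same total $\sum_Sy_S$.

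For $e\in P$, put $s_e=x'_e/x_e$ and

$$a_e=x_e\Big(\sum_{S:\,e\in\partial S}y_S-(A^\top w)_e\Big).$$

Since $x$ is feasible, the bracket in (7) is at most $\sum_{e\in J}s_e+\sum_{e\in P}a_e(1-s_e)$. Choose the better value $s_e\in\{0,1\}$ for $e\in J$, and the better value $s_e\in\{0,2\}$ for $e\notin J$. With $P_\vartheta=\{e\in P:a_e>\vartheta\}$, this bounds (7) by

$$\sum_{e\in J}\min\{a_e,1\}-\sum_{e\in P\setminus J}|a_e|\ \le\ \int_0^1\big(|P_\vartheta\cap J|-|P_\vartheta\setminus J|\big)\,d\vartheta .$$

We count the possible sets $P_\vartheta$. There are $(2K)^{O(K)}$ laminar families on $V$, each with at most $2K$ members. For a fixed family, the quantities $a_e-\vartheta$ are $n$ linear forms in at most $2K+q+1$ variables, so they have $n^{O(K+q)}$ sign patterns. Thus every $P_\vartheta$ belongs to a collection of $N^{O(K+q)}$ sets that does not depend on $J$.

By Hoeffding's inequality, each set in this collection makes the integrand exceed $n/1000$ with probability $e^{-\Omega(n)}$. A union bound completes the proof. □

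**Lemma 9.** If $\epsilon\ge1/N$, the vector in Theorem 1 can be chosen with $O((K+q)\log N)$ nonzero entries, within the same time bound.

*Proof:* Put $\eta=\epsilon/\log^3N$ and $\zeta=\eta/m$. To *clean* a vector of $\mathcal Q$, delete its entries below $\zeta$, divide by $1-\eta$, and cap the entries at one. The result is in $\mathcal Q$.

Start with a cleaned vector $x$ from Theorem 1. While its support is large enough for Lemma 8, draw $J$. The conditions (6) are packing constraints on the support of $x$, with $O(N)$ nonzero coefficients. Theorem 1 finds $x'\in\mathcal Q$ satisfying them within a factor $1+\eta$. Replace $x$ by the cleaned $x'$.

No entry grows by more than a factor of 4. Whp $|J|\ge0.45n$, and at most $0.08n$ links of $J$ have $x'_e>x_e/64$. Hence at least $n/3$ entries vanish or shrink by a factor of at least 32. The potential

$$\Psi=\sum_{e:\,x_e>0}\big(5+\log_2(x_e/\zeta)\big)$$

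therefore drops by at least $5n/3-4n/3=n/3$. Since $5\le\Psi=O(n\log N)$, there are $O(\log^2N)$ rounds. Together they raise $\|Ax\|_\infty$ by a factor $1+O(\epsilon)$, and we rescale $\epsilon$. □

**Theorem 2.** Under the assumptions of Theorem 1, one can compute whp a feasible schedule with lifetime at least $(1-\epsilon)T^*$ that uses $O((K+q)\epsilon^{-2}\log^2N)$ trees. The time is that of Theorem 1 plus $O((K+q)^2\epsilon^{-2}\log^3N)$. In the standard radio model with fixed $\epsilon$, the total is $m^{1+o(1)}+\tilde O(K^2)$.

*Proof:* If $\epsilon<1/N$, the Garg–Könemann algorithm alone meets the bounds. Otherwise take $x$ from Lemma 9, with support size $n=O((K+q)\log N)$. By Edmonds' theorem, trees of total weight one can be packed within the link capacities $x$.

The Garg–Könemann algorithm [14] finds such a packing of weight at least $1-\epsilon$ with $O(n\epsilon^{-2}\log N)$ minimum-cost arborescence computations. Each takes $O(n+K\log K)$ time [13]. Divide the weights by $\|Ax\|_\infty$ and rescale $\epsilon$. □

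The quadratic term is needed when each tree is written out in full.

**Proposition 1.** There are networks in the standard radio model with $2K$ links in which every schedule of lifetime at least $T^*/2$ uses at least $K/6$ trees.

*Proof:* Place the sensors on a directed ring with sending cost 1, and give each a link to $d$ with sending cost $K$. Let $c^r=1$, and let all batteries equal $E$. Consider the $K$ trees that follow the ring and exit at a single sensor. Using them equally costs each sensor at most 3 per round on average, so $T^*\ge E/3$. Every tree contains a link to $d$, so it can be used for at most $E/K$ rounds. □

## 5. Multi-sink data aggregation

Suppose there are several base stations and each reading may reach any one of them. A round then uses an *aggregation forest*, in which every component is rooted at a base station.

More generally, suppose several queries must be answered in every round. Each query has its own sensors, links, packet size and base stations. All its sensors are sources for that query, and packets of different queries are not merged. The queries draw on common resources, which may include budgets at the base stations.

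**Corollary 1.** Theorems 1 and 2 hold in this setting, with $K$ and $N$ summed over the queries.

*Proof:* Take the disjoint union of the query networks and identify all base stations with one node $d$. Keep parallel links distinct, and give each link its original column of resource costs. An aggregation tree of this graph is exactly a choice of one aggregation forest for each query, with the same resource consumption. □

## 6. Related works

The merging model is due to Kalpakis et al. [15], who solve it by linear programming. The Garg–Könemann algorithms of [19,22] compute one tree on the whole network per iteration. Proposition 1 shows why this approach needs $\Omega(K)$ iterations in the merging model. Choosing a single best tree is a different problem, and it is NP-complete [21]. Table 3 compares the bounds for fixed $\epsilon$.

*Table 3. Performance comparison for the merging model.*

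| Algorithm | Constraints | Running time |
|---|---|---|
| Kalpakis et al. [15], as listed in [22] | radio model | $O(K^{15}\log K)$ |
| Stanford–Tongngam [19], using [13] | radio model | $\tilde O(Km)$ |
| Garg–Könemann [14], using [13] | arbitrary | $\tilde O(qN)$ |
| Theorem 1 (lifetime and rates) | arbitrary | $N^{1+o(1)}$ |
| Theorem 2 (explicit schedule) | arbitrary | $N^{1+o(1)}+\tilde O((K+q)^2)$ |

When $A$ is diagonal, $T^*$ is the value of a minimum rooted cut. Quanrud [18] and Mosenzon [16] approximated this value in almost-linear time, and Fleischmann et al. [11] computed directed minimum cuts exactly. The work of [1] packs link-disjoint arborescences, also at minimum cost, in almost-linear time. In their settings these results have better accuracy guarantees than ours. However, they rest on a min–max relation between packings and single cuts, and this relation fails when links share a resource.

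For undirected spanning trees, Chekuri, Quanrud and Torres [3] handle general packing constraints in near-linear time by maintaining a dynamic minimum spanning tree. That model cannot charge the sender and receiver of a link differently according to its direction. Theorem 1 is a directed counterpart of their result. Chen, Graur and Sidford [4] treat directed multicommodity flow, with running time proportional to the number of commodities.

Several ideas used here come from earlier work. The leak arcs and the recursion in Lemma 1 follow [18], with related constructions in [2,16]. Basins resemble the halo sets used in connectivity augmentation [10]. Lemma 3 applies the method and data structure of [5,6]. The outermost loop is the bounded-width scheme of Plotkin, Shmoys and Tardos [17]. Sampling against a small infeasible subsystem is in the spirit of Clarkson [7], and the random objective in Lemma 8 is in the spirit of Eldan and Singh [9]. The main new steps are the basin construction in Lemma 2 and its use, through Lemmas 4–6, to repair all cuts while controlling every resource.

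## 7. Conclusion

When every sensor is a source and packets merge completely, the maximum lifetime can be approximated to any fixed accuracy in almost-linear time, under arbitrary linear resource budgets. In the standard radio model, the schedule can be produced in time almost linear in the input size plus the worst-case size of an explicit list of trees.

The result is asymptotic. The algorithm is centralized and Monte Carlo, its dependence on $1/\epsilon$ is large, and we make no claim about its practical speed. Durations are fractional, and rounding them down loses less than one round per tree. Partial compression and relay-only nodes are not covered.

## References

[1] Exact (min-cost) arborescence packing and tree packing in almost-linear time, arXiv:2612.22926 (2026).

[2] R. Cen, J. Li, D. Nanongkai, D. Panigrahi, K. Quanrud and T. Saranurak, Minimum cuts in directed graphs via partial sparsification, in: *Proc. of FOCS* (2021).

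[3] C. Chekuri, K. Quanrud and M.R. Torres, Fast approximation algorithms for bounded degree and crossing spanning tree problems, in: *Proc. of APPROX* (2021).

[4] L. Chen, A. Graur and A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs, arXiv:2503.24373 (2025).

[5] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans and M. Probst Gutenberg, Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow, in: *Proc. of STOC* (2024).

[6] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: *Proc. of FOCS* (2022).

[7] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* 42 (1995).

[8] J. Edmonds, Edge-disjoint branchings, in: *Combinatorial Algorithms*, Academic Press (1973) pp. 91–96.

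[9] R. Eldan and M. Singh, Efficient algorithms for discrepancy minimization in convex sets, *Random Structures & Algorithms* 53 (2018).

[10] J. Fakcharoenphol and B. Laekhanukit, An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem, in: *Proc. of STOC* (2008).

[11] H. Fleischmann, J. Li, T. Saranurak and B. Wang, Directed global minimum cut in almost-linear time, arXiv:2610.10898 (2026).

[12] Y. Freund and R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *Journal of Computer and System Sciences* 55 (1997).

[13] H.N. Gabow, Z. Galil, T. Spencer and R.E. Tarjan, Efficient algorithms for finding minimum spanning trees in undirected and directed graphs, *Combinatorica* 6 (1986).

[14] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, in: *Proc. of FOCS* (1998) pp. 300–309.

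[15] K. Kalpakis, K. Dasgupta and P. Namjoshi, Efficient algorithms for maximum lifetime data gathering and aggregation in wireless sensor networks, *Computer Networks* 42 (2003) 697–716.

[16] R. Mosenzon, Almost-optimal approximation algorithms for global minimum cut in directed graphs, arXiv:2512.09080 (2025).

[17] S.A. Plotkin, D.B. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Mathematics of Operations Research* 20 (1995).

[18] K. Quanrud, Approximating directed connectivity in almost-linear time, arXiv:2512.00176 (2025).

[19] J. Stanford and S. Tongngam, Approximation algorithm for maximum lifetime in wireless sensor networks with data aggregation, *International Journal of Sensor Networks* 6(1) (2009).

[20] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in: *Proc. of FOCS* (2023).

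[21] Y. Wu, S. Fahmy and N.B. Shroff, On the construction of a maximum-lifetime data gathering tree in sensor networks: NP-completeness and approximation algorithm, in: *Proc. of INFOCOM* (2008).

[22] Y. Xue, Y. Cui and K. Nahrstedt, Maximizing lifetime for data aggregation in wireless sensor networks, *Mobile Networks and Applications* 10 (2005) 853–864.
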